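# A short proof of the optimality conditions for the semivectorial bilevel optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe, Gadhi and Zemkoho derived optimality conditions for the scalarized semivectorial bilevel problem under the weak basic constraint qualification, upper- and lower-level regularity, and inner semicompactness or inner semicontinuity of the lower-level solution mapping. We give a short proof which replaces the underlying calmness theory by a remark on interior points of a cone. For smooth data it needs no estimate of the subdifferential of the value function. The regularity and semismoothness assumptions on the constraint set become unnecessary. Lipschitz data and partial calmness are covered as well. In the inner semicompact case we make two tacit assumptions explicit: the lower-level data are continuous and the lower-level minima are attained. Under the same hypotheses, we show that the weak basic constraint qualification fails whenever there are two or more lower-level objectives.

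**Keywords:** Semivectorial bilevel optimization, optimal value function, weak basic constraint qualification, partial calmness, optimality conditions

**Mathematics Subject Classification:** 90C26, 90C29, 90C31, 90C46

## 1 Introduction

We consider the optimistic semivectorial bilevel problem

$$\min_{x,z}\ F(x,z)\quad\text{subject to}\quad x\in X,\ z\in\Psi_{\rm wef}(x), \tag{1.1}$$

where $\Psi_{\rm wef}(x)$ is the set of weakly efficient solutions of

$$\mathbb R^l_+\text{-}\min_z\ f(x,z)\quad\text{subject to}\quad z\in K(x). \tag{1.2}$$

Here $X:=\{x\in\mathbb R^n\mid G(x)\le0\}$ and $K(x):=\{z\in\mathbb R^m\mid g(x,z)\le0\}$. The functions $F,f,G,g$ take values in $\mathbb R,\mathbb R^l,\mathbb R^q,\mathbb R^p$, respectively.

Dempe, Gadhi and Zemkoho [3] scalarized (1.2) and obtained Karush-Kuhn-Tucker-type conditions from the optimal value reformulation. Their main result is [3, Theorem 4.3], with its Lipschitzian version [3, Theorem 4.5]. Both assume the weak basic constraint qualification (CQ). A variant under partial calmness is [3, Theorem 4.7], and [3, Corollary 4.8] transfers the conditions to (1.1).

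The proof in [3], the only one we know, starts from the multiplier rule [5, Theorem 3.1]. That rule rests on the calmness theory of [8, 9] and requires a regular and semismooth constraint set. The subdifferential of the value function is then estimated by theorems from [14, 15] and convexified.

Later work has gone in other directions. The relation between (1.1) and its scalarization is examined in [4]. Different conditions, which avoid scalarization, are derived in [11]. The papers [10, 12] show how restrictive partial calmness is.

Our proof starts from a familiar fact [5, 17]: the function defining the value function constraint is minimized at every feasible point, so the negative of one of its subgradients is a normal vector. This fact is normally used to show that standard CQs fail. Under the weak basic CQ, however, this normal vector is an *interior* point of the normal cone. A large multiple of it therefore absorbs any subgradient of $F$, which is the required multiplier rule. For smooth data the same vector also supplies the lower-level multipliers. No subdifferential estimate or convexification is then needed, and a single lower-level solution replaces the $n+l+1$ solutions of [3].

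The remaining ingredients are classical. They are the Lipschitz continuity of the value function and, for nonsmooth data or partial calmness, a description of its subgradients; cf. [7, 14] and [16, Theorem 10.13]. We prove both, so that only textbook calculus is quoted. Under partial calmness our outline is the usual one [2, 3, 17]. The saving there is that one argument treats the inner semicompact and inner semicontinuous cases together.

Section 2 lists the calculus rules. Section 3 contains the reformulation, the assumptions and the Lipschitz continuity of the value function. The optimality conditions are proved in Section 4, first for smooth and then for Lipschitz data. Section 5 examines the weak basic CQ when $l\ge2$.

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean. We write $0\le\lambda\perp c$ if $\lambda_i\ge0$ and $\lambda_ic_i=0$ for all $i$. The indicator function of a set $C$ is $\delta_C$.

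A set-valued mapping $\Xi$ is *inner semicompact* at $\bar u$ if, whenever $u^\nu\to\bar u$ and $\Xi(u^\nu)\ne\emptyset$, some sequence $z^\nu\in\Xi(u^\nu)$ has a convergent subsequence. It is *inner semicontinuous* at $(\bar u,\bar z)$ if, whenever $u^\nu\to\bar u$, there are $z^\nu\in\Xi(u^\nu)$, for large $\nu$, with $z^\nu\to\bar z$.

### 2.2 Tools from variational analysis

A vector $\xi$ is a Fréchet subgradient of $\psi$ at $\bar w$, written $\xi\in\widehat\partial\psi(\bar w)$, if
$$\psi(w)\ge\psi(\bar w)+\langle\xi,w-\bar w\rangle+o(\|w-\bar w\|).$$
The basic subdifferential $\partial\psi(\bar w)$ consists of the limits of $\xi^\nu\in\widehat\partial\psi(w^\nu)$ with $w^\nu\to\bar w$ and $\psi(w^\nu)\to\psi(\bar w)$. The basic normal cone is $N_C:=\partial\delta_C$. For locally Lipschitz $\psi$, the Clarke subdifferential is $\bar\partial\psi:=\operatorname{co}\partial\psi$. A function strictly differentiable at $\bar w$ is Lipschitz near $\bar w$, and its gradient is its only subgradient there.

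In the following rules, $\psi$ and the $\psi_i$ are Lipschitz near $\bar w$. See [13] or [16, Chapters 9 and 10] for (T1) and (T2), and [1, Chapter 2] for (T3) and (T4).

**(T1)** The set $\partial\psi(\bar w)$ is nonempty and compact, and $\partial(\psi+\chi)(\bar w)\subset\partial\psi(\bar w)+\partial\chi(\bar w)$ whenever $\chi$ is finite at $\bar w$ and lower semicontinuous near it. In particular, $0\in\partial\psi(\bar w)+N_C(\bar w)$ if $\bar w$ locally minimizes $\psi$ on a set $C$ that is closed near $\bar w$.

**(T2)** Let $S$ be closed and $\bar w\in C:=\{w\in S\mid\psi_i(w)\le0\text{ for all }i\}$. Consider the sets
$$\textstyle\sum_i\lambda_i\partial\psi_i(\bar w)+N_S(\bar w),\qquad 0\le\lambda\perp(\psi_i(\bar w))_i.$$
If such a set contains $0$ only for $\lambda=0$, then their union contains $N_C(\bar w)$.

**(T3)** Near $\bar w$, the mapping $\bar\partial\psi$ is upper semicontinuous, and $\psi(w')-\psi(w)=\langle\xi,w'-w\rangle$ for a Clarke subgradient $\xi$ at some point of the segment $[w,w']$.

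**(T4)** $\bar\partial(-\psi)(\bar w)=-\bar\partial\psi(\bar w)$.

## 3 Reformulation of the problem

Let $Y:=\{y\in\mathbb R^l\mid y\ge0,\ \|y\|=1\}$. Write $u=(x,y)$ and $w=(x,y,z)$, and put $h(w):=\langle y,f(x,z)\rangle$. For $u\in\mathbb R^n\times\mathbb R^l$, let $\varphi(u)$ and $\Psi(u)$ be the optimal value and the solution set of

$$\min_z\ h(u,z)\quad\text{subject to}\quad z\in K(x). \tag{3.1}$$

If the components of $f(x,\cdot)$ and $g(x,\cdot)$ are convex, the weighted-sum theorem [6] gives

$$\Psi_{\rm wef}(x)=\bigcup_{y\in Y}\Psi(x,y). \tag{3.2}$$

Set
$$\mathcal G(w):=h(w)-\varphi(u),\qquad D:=\{w\mid g(x,z)\le0\},\qquad\Omega:=\{w\in D\mid x\in X,\ y\in Y\}.$$
The reformulation studied in [3] is

$$\min_w\ F(x,z)\quad\text{subject to}\quad w\in\Omega,\ \mathcal G(w)\le0. \tag{3.3}$$

Throughout, $\bar w=(\bar u,\bar z)=(\bar x,\bar y,\bar z)$ is a feasible point of (3.3). By the definition of $\varphi$,

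$$\mathcal G\ge0\ \text{ on }D\supset\Omega,\qquad\mathcal G(\bar w)=0. \tag{3.4}$$

We use the following assumptions.

**(A1)** One of two cases holds.

- (i) $\Psi$ is inner semicompact at $\bar u$, the functions $f,g$ are continuous, and the minimum in (3.1) is attained for all $u$ near $\bar u$ with $K(x)\neq\emptyset$. In this case put $Z:=\Psi(\bar u)$.
- (ii) $\Psi$ is inner semicontinuous at $(\bar u,\bar z)$. In this case put $Z:=\{\bar z\}$.

**(A2)** For every $z\in Z$, the functions $f,g$ are Lipschitz near $(\bar x,z)$, and this point is *lower-level regular*:
$$0\le\beta\perp g(\bar x,z),\quad(x_i^*,z_i^*)\in\bar\partial g_i(\bar x,z),\quad\textstyle\sum_i\beta_iz_i^*=0\quad\Longrightarrow\quad\beta=0.$$

**(A3)** $F$ and $G$ are Lipschitz near $(\bar x,\bar z)$ and $\bar x$, respectively, and $\bar x$ is *upper-level regular*:
$$0\le\alpha\perp G(\bar x),\quad0\in\textstyle\sum_j\alpha_j\partial G_j(\bar x)\quad\Longrightarrow\quad\alpha=0.$$

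These are the hypotheses of [3], read as explained in Remark 4.7.

**Lemma 3.1** (Lipschitz continuity of the value function). *Assume* (A1) *and* (A2). *Then:*

(a) *Every sequence $u^\nu\to\bar u$ has a subsequence along which some $z^\nu\in\Psi(u^\nu)$ converge to a point of $Z$.*

(b) *$\varphi$ is Lipschitz near $\bar u$, and hence $\mathcal G$ is Lipschitz near $\bar w$.*

*Proof.* Fix $z\in Z$ and let $I:=\{i\mid g_i(\bar x,z)=0\}$. By (A2), the $z$-components of the vectors in $\operatorname{co}\bigcup_{i\in I}\bar\partial g_i(\bar x,z)$ form a compact convex set not containing $0$. Separating and scaling, we find $e\in\mathbb R^m$ (take $e=0$ if $I=\emptyset$) with
$$\|x^*\|+\langle z^*,e\rangle<0\quad\text{for all }(x^*,z^*)\in\bar\partial g_i(\bar x,z),\ i\in I.$$
By (T3), this inequality also holds for subgradients at nearby points.

Let $u,u'$ be near $\bar u$, let $\zeta\in K(x)$ be near $z$, and put $\zeta':=\zeta+\|x'-x\|e$. The mean value formula in (T3) gives $g_i(x',\zeta')\le g_i(x,\zeta)\le0$ for $i\in I$. The other constraints remain inactive. Hence, with a constant $c$ depending only on $z$,

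$$\zeta'\in K(x')\quad\text{and}\quad\varphi(u')\le h(u',\zeta')\le h(u,\zeta)+c\|u'-u\|. \tag{3.5}$$

(a) In case (ii) this holds by definition. In case (i), apply (3.5) with $z=\zeta=\bar z$, $u=\bar u$ and $u'=u^\nu$. It shows that $\Psi(u^\nu)\ne\emptyset$ for large $\nu$ and that $\limsup\varphi(u^\nu)\le\varphi(\bar u)$. Inner semicompactness provides $z^\nu\in\Psi(u^\nu)$ converging along a subsequence to some $z$. By continuity, $z\in K(\bar x)$ and $h(\bar u,z)\le\varphi(\bar u)$, so $z\in Z$.

(b) By (a), $\varphi$ is finite near $\bar u$. If it were not Lipschitz there, we could find $u^\nu,\tilde u^\nu\to\bar u$ with $\varphi(\tilde u^\nu)>\varphi(u^\nu)+\nu\|\tilde u^\nu-u^\nu\|$. Choose $z^\nu\to z\in Z$ as in (a). Then (3.5) with $(u,\zeta,u')=(u^\nu,z^\nu,\tilde u^\nu)$ gives a contradiction for large $\nu$. □

## 4 Necessary optimality conditions

The *weak basic CQ* holds at $\bar w$ if

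$$\partial\mathcal G(\bar w)\cap-\operatorname{bd}N_\Omega(\bar w)=\emptyset. \tag{4.1}$$

Following [3, 17], problem (3.3) is *partially calm* at $\bar w$ if $\bar w$ locally minimizes $F+r\mathcal G$ on $\Omega$ for some $r>0$.

We call $\bar w$ *stationary* if there are $r>0$, $\alpha\in\mathbb R^q$, $\beta\in\mathbb R^p$ and, for $s=1,\dots,n+l+1$, points $z_s\in Z$, vectors $a_s\in\mathbb R^n$, $\beta^s\in\mathbb R^p$ and weights $v_s\ge0$ with $\sum_sv_s=1$, such that

$$\Big(r\sum_sv_sa_s,\,0\Big)\in\partial F(\bar x,\bar z)+r\sum_k\bar y_k\partial f_k(\bar x,\bar z)+\sum_i\beta_i\partial g_i(\bar x,\bar z)+\sum_j\alpha_j\partial G_j(\bar x)\times\{0\}, \tag{4.2}$$

$$(a_s,0)\in\sum_k\bar y_k\partial f_k(\bar x,z_s)+\sum_i\beta_i^s\partial g_i(\bar x,z_s),\qquad0\le\beta^s\perp g(\bar x,z_s), \tag{4.3}$$

$$0\le\alpha\perp G(\bar x),\qquad0\le\beta\perp g(\bar x,\bar z), \tag{4.4}$$

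$$d:=f(\bar x,\bar z)-\sum_sv_sf(\bar x,z_s)\ge0. \tag{4.5}$$

These are the conditions of [3]. Eliminating $a_s$ turns (4.2)–(4.4) into [3, (4.11)–(4.14), (4.26)–(4.33)], and for strictly differentiable data into [3, (4.8)–(4.14)]. Since $\bar z$ and all $z_s$ lie in $\Psi(\bar u)$, we have $\langle\bar y,d\rangle=0$. Thus (4.5) is equivalent to $\langle\bar y,d\rangle\bar y-d\le0$. This is [3, (4.47)] and, multiplied by $r$, [3, (4.6)].

In the proofs we regard the data as functions of $w$. Their subgradients then have zero entries for the absent variables. We begin with a routine description of the normal cones.

**Lemma 4.1** (normals to $D$ and $\Omega$). *Assume* (A1)–(A3). *For $z\in Z$, each vector of $N_D(\bar u,z)$ lies in $\sum_i\gamma_i\partial g_i(\bar u,z)$ for some $0\le\gamma\perp g(\bar x,z)$. Each vector of $N_\Omega(\bar w)$ lies in*

$$\sum_j\alpha_j\partial G_j(\bar w)+\sum_i\beta_i\partial g_i(\bar w)+(0,\mu\bar y-\lambda,0) \tag{4.6}$$

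*for some $\alpha,\beta$ satisfying* (4.4), *some $\mu\in\mathbb R$ and some $0\le\lambda\perp\bar y$.*

*Proof.* The first claim follows from (T2) and (A2). For the second, apply (T2) with $S=\{w\mid\|y\|=1\}$ and the constraint functions $G,g,-y$. Suppose that (4.6) contains $0$. The $z$-component gives $\beta=0$ by (A2), and then the $x$-component gives $\alpha=0$ by (A3). Multiplying $\mu\bar y=\lambda$ by $\bar y$ gives $\mu=0$ and $\lambda=0$. □

The next observation takes the place of the calmness theory.

**Lemma 4.2** (absorption). *Assume* (4.1), *and let $\xi\in\partial\mathcal G(\bar w)$ satisfy $-\xi\in N_\Omega(\bar w)$. Then for every vector $\eta$ there is $r>0$ with $0\in\eta+r\xi+N_\Omega(\bar w)$.*

*Proof.* By (4.1), $-\xi$ is an interior point of the cone $N_\Omega(\bar w)$. Hence $-\xi-\eta/r\in N_\Omega(\bar w)$ for large $r$. Multiply by $r$. □

**Theorem 4.3** (optimality conditions for strictly differentiable data). *Let $\bar w$ be a feasible point of* (3.3) *satisfying* (A1)–(A3) *and the weak basic CQ* (4.1). *Let $F,f,g$ be strictly differentiable at $(\bar x,\bar z)$, and $G$ at $\bar x$. Then $\bar w$ is stationary, and one can take $z_s=\bar z$ and the same $\beta^s$ for all $s$.*

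*Proof.* All gradients are taken at $\bar w$. By (3.4), $\bar w$ minimizes $\mathcal G$ on $D$. Hence Lemma 3.1, (T1) and Lemma 4.1 give $\xi\in\partial\mathcal G(\bar w)$ and $0\le\gamma\perp g(\bar x,\bar z)$ with
$$-\xi=\sum_i\gamma_i\nabla g_i.$$
Since $\varphi$ does not depend on $z$, the $z$-component of $\xi$ is $\nabla_zh$. Therefore

$$\sum_k\bar y_k\nabla_zf_k+\sum_i\gamma_i\nabla_zg_i=0. \tag{4.7}$$

Moreover, $\langle\gamma,g\rangle\le\delta_\Omega$ with equality at $\bar w$, so $-\xi\in\widehat\partial\delta_\Omega(\bar w)\subset N_\Omega(\bar w)$. Apply Lemma 4.2 with $\eta=\nabla F$, and then Lemma 4.1. The $(x,z)$-components give

$$\nabla F+\sum_j\alpha_j\nabla G_j+\sum_i(\beta_i-r\gamma_i)\nabla g_i=0, \tag{4.8}$$

with $r>0$ and $\alpha,\beta$ as in (4.4).

Take $z_s=\bar z$, $\beta^s=\gamma$, $a_s=\sum_k\bar y_k\nabla_xf_k+\sum_i\gamma_i\nabla_xg_i$ and equal weights $v_s$. Then (4.3) is (4.7), (4.2) is (4.8), and $d=0$. □

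This proves [3, Theorem 4.3] and the conditions in [3, Remark 4.4]. Regularity and semismoothness of $\Omega$ were not used, and neither was the local optimality of $\bar w$.

**Theorem 4.4** (optimality conditions for Lipschitz data). *Let $\bar w$ be a feasible point of* (3.3) *satisfying* (A1)–(A3). *If the weak basic CQ or partial calmness holds at $\bar w$, then $\bar w$ is stationary.*

*Proof.* We first show that, for some $r>0$,

$$0\in\partial F(\bar w)+r\,\partial\mathcal G(\bar w)+N_\Omega(\bar w). \tag{4.9}$$

The function $\mathcal G$ is Lipschitz near $\bar w$ by Lemma 3.1. Under partial calmness, (4.9) follows from (T1). Under (4.1), use (3.4) and (T1) to find $\xi\in\partial\mathcal G(\bar w)$ with $-\xi\in N_\Omega(\bar w)$, and apply Lemma 4.2 to any $\eta\in\partial F(\bar w)$.

It remains to express (4.9) through the data. By (T1) and (T4),

$$\partial\mathcal G(\bar w)\subset\partial h(\bar w)-\operatorname{co}\partial\varphi(\bar u)\times\{0\}. \tag{4.10}$$

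For $z\in Z$, the function $h-\sum_k\bar y_kf_k=\langle y-\bar y,f\rangle$ is strictly differentiable at $(\bar u,z)$ with gradient $(0,f(\bar x,z),0)$, because $f$ is Lipschitz and $y-\bar y$ vanishes at that point. Hence

$$\partial h(\bar u,z)\subset\sum_k\bar y_k\partial f_k(\bar u,z)+(0,f(\bar x,z),0). \tag{4.11}$$

Let $b\in\partial\varphi(\bar u)$, say $b=\lim b^\nu$ with $b^\nu\in\widehat\partial\varphi(u^\nu)$ and $u^\nu\to\bar u$. Choose $z^\nu\to z\in Z$ by Lemma 3.1(a). We have $h+\delta_D\ge\varphi$ with equality at $(u^\nu,z^\nu)$, so $(b^\nu,0)\in\widehat\partial(h+\delta_D)(u^\nu,z^\nu)$. Passing to the limit and using (T1),
$$(b,0)\in\partial h(\bar u,z)+N_D(\bar u,z).$$
By (4.11) and Lemma 4.1, $b=(a,f(\bar x,z))$, where $a$ and $z$ satisfy (4.3) with some multiplier. By Carathéodory's theorem in $\mathbb R^{n+l}$, every element of $\operatorname{co}\partial\varphi(\bar u)$ is therefore a convex combination $\sum_{s=1}^{n+l+1}v_s(a_s,f(\bar x,z_s))$ with $z_s\in Z$ and (4.3).

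Insert this, (4.10), (4.11) and (4.6) into (4.9). The $(x,z)$-components give (4.2), with $\alpha,\beta$ as in (4.4). The $y$-component reads $rd=\lambda-\mu\bar y$. Both $d$ and $\lambda$ are orthogonal to $\bar y$, so $\mu=0$ and $d=\lambda/r\ge0$. □

**Remark 4.5** (the inner semicontinuous case). In case (i) of (A1), Theorem 4.4 gives part (i) of [3, Theorems 4.5 and 4.7]. In case (ii), all $z_s$ equal $\bar z$. Put $a:=\sum_sv_sa_s$ and $\gamma:=\sum_sv_s\beta^s$. Averaging (4.3) yields
$$(a,0)\in\sum_k\bar y_k\bar\partial f_k(\bar x,\bar z)+\sum_i\gamma_i\bar\partial g_i(\bar x,\bar z),\qquad0\le\gamma\perp g(\bar x,\bar z).$$
Together with (4.2) and (4.4), this is part (ii) of those theorems.

We also recover [3, Corollary 4.8].

**Corollary 4.6** (optimality conditions for problem (1.1)). *Let $(\bar x,\bar z)$ be a local optimal solution of* (1.1), *and let the components of $f(\bar x,\cdot)$ and $g(\bar x,\cdot)$ be convex. Then $\bar z\in\Psi(\bar x,\bar y)$ for some $\bar y\in Y$. For every such $\bar y$, the point $(\bar x,\bar y,\bar z)$ is stationary, provided it satisfies* (A1)–(A3) *and either* (4.1) *or partial calmness. In case* (ii) *the conditions of Remark 4.5 hold as well.*

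*Proof.* The existence of $\bar y$ follows from (3.2). Every such triple is feasible for (3.3), so Theorem 4.4 applies. □

**Remark 4.7** (reading of the statements in [3]).

(a) We have corrected two misprints. The regularity condition [3, (4.24)] has $x_i^*$ where $z_i^*$ is meant, and [3, (4.28)] has $\beta_i$ where $\beta_i^s$ is meant. The smooth counterparts [3, (4.3), (4.10)] dictate both readings.

(b) Attainment in (A1)(i) is implicit in [3], where $\varphi$ is defined as a minimum. Continuity of the data away from $\{\bar x\}\times\Psi(\bar u)$ is not stated there, but the theorems are false if it is simply omitted.

To see this, take $n=2$, $m=l=1$, $F=x_2$, $G\equiv-1$, $g=(x_1-z,-x_1-z)$ and $\bar w=(0,1,0)$. Let $\omega:\mathbb R\to(0,1]$ have infimum $0$ on every open interval, and put
$$\rho(x):=|x_1|/2-|x_2|-\|x\|^2\omega(x_1).$$
Let $f(x,z):=z$, except that $f(x,1):=\rho(x)$ for $x\ne0$.

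Near $\bar u$ we have $\Psi(u)=\{0\}$ for $x=0$ and $\Psi(u)=\{1\}$ otherwise. Thus $\Psi$ is inner semicompact and $\bar w$ is an isolated feasible point. Near $\bar w$, the function $\mathcal G=y(z-\rho(x))$ has no Fréchet subgradients, so (4.1) holds. Partial calmness holds with $r=1$, the set $\Omega$ is polyhedral, and (A2) and (A3) hold with data that are smooth near $(\bar x,\bar z)$. Nevertheless, the $x_2$-component of (4.2) reads $0=1$.

## 5 Case where the lower level has at least two objectives

The minimality property (3.4) also limits the scope of the weak basic CQ.

**Proposition 5.1** (failure of the weak basic CQ). *If $l\ge2$, then* (4.1) *fails at every feasible point $\bar w$ of* (3.3) *that satisfies* (A1)–(A3).

*Proof.* After reordering the variables, $\Omega=C\times Y$ with $C:=\{(x,z)\mid x\in X,\ z\in K(x)\}$. By (3.4), $\bar w$ minimizes $\mathcal G$ on $C\times\mathbb R^l$. Lemma 3.1, (T1) and the product formula for normal cones [16, Proposition 6.41] give $\xi\in\partial\mathcal G(\bar w)$ with
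$$-\xi\in N_C(\bar x,\bar z)\times\{0\}\subset N_C(\bar x,\bar z)\times N_Y(\bar y)=N_\Omega(\bar w).$$
Since $l\ge2$, some vector $t$ orthogonal to $\bar y$ has a positive entry. If $-\xi$ were an interior point of $N_\Omega(\bar w)$, then (4.6) would give $\varepsilon t=\mu\bar y-\lambda$ for some $\varepsilon>0$. Multiplying by $\bar y$ yields $\mu=0$ and hence $t\le0$, a contradiction. Thus $-\xi\in\operatorname{bd}N_\Omega(\bar w)$. □

For $l\ge2$, Theorem 4.4 and Corollary 4.6 can therefore be applied only through partial calmness. For $l=1$, the weak basic CQ can hold.

**Example 5.2.** Let $n=m=l=1$, $G\equiv-1$, $g=(x-z,-x-z)$, $f=z(z-1)^2$ and $\bar w=(0,1,0)$, with any smooth $F$. Near $\bar u$ we have $1\in\Psi(u)\subset\{0,1\}$ and $\varphi=0$, and (A1)–(A3) hold. Moreover,
$$\partial\mathcal G(\bar w)=\{(0,0,1)\},\qquad N_\Omega(\bar w)=\{(a,b,c)\mid c\le-|a|\}.$$
Hence (4.1) is satisfied.
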